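\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{On Absolute Moments of Random Linear Dynamics\\ and the Complexity of the $p$-Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-radius is the growth rate of the $p$-th absolute moment of a product of independent random matrices. For even integers $p$ it is obtained from a closed linear dynamics of moment tensors. For every other fixed $p$, including $p=1$, it has been open whether it can be approximated in polynomial time. We show that it can. Written as a sum of rank-one terms, the moment dynamics is closed for every real $p>0$, and polynomially many terms suffice to follow it. Together with a bound on the length of transients, this gives a fully polynomial randomized approximation scheme for arbitrary rational matrices, and a nearly optimal Lyapunov function of polynomial size. We also show that computing the $p$-radius to exponential precision is \#P-hard unless $p$ is even, already for symmetric matrices. Finally, polynomial-time schemes are derived for the moment growth of stochastic gradient descent, the R\'enyi entropy rate of hidden Markov models, and the affinity dimension of self-affine sets in fixed dimension.
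\end{abstract}

\section{Introduction}\label{sec:intro}

The recursion $x_t=A_{\xi_t}x_{t-1}$, where the matrix is drawn independently at each step from a finite family $A_1,\dots,A_m\in\RR^{d\times d}$, is a basic model of randomly switched dynamics. The growth of its $p$-th absolute moment is measured by the \emph{$p$-radius}
\begin{equation}\label{eqn:radius}
\rho_p=\lim_{t\to\infty}\big(\EE\|A_{\xi_t}\cdots A_{\xi_1}\|^p\big)^{\frac1{pt}} .
\end{equation}
This quantity was introduced to describe the $L_p$ regularity of wavelets and subdivision schemes~\cite{jia,wang}. Up to normalization, its logarithm is the generalized Lyapunov exponent of statistical physics~\cite{vanneste} and the matrix pressure of fractal geometry~\cite{morris16}. For stochastic gradient descent (SGD) near a minimum, $\rho_2$ governs mean-square stability~\cite{wu}, and the solution $p$ of $\rho_p=1$ gives the tail index of the iterates~\cite{gsz}.

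Both ends of the range of $p$ are intractable. Tsitsiklis and Blondel~\cite{tb} showed that the joint spectral radius ($p=\infty$) is NP-hard to approximate, and that the Lyapunov exponent ($p=0$) cannot be approximated by any algorithm. In between, $\rho_p^p$ is the spectral radius of $\EE A_\xi^{\otimes p}$ if $p$ is even, or if $p$ is an integer and the matrices preserve a proper cone~\cite{protasov,zhou,bn}. Jungers and Protasov~\cite{jp} raised the question of computing $\rho_p$ in general. They showed that approximation becomes intractable as $p$ grows, and gave approximation schemes for nonnegative matrices. The complexity for a fixed $p$ that is not even was left open.

The general methods with a guarantee have exponential cost. The geometric method of~\cite{protasov} is exponential in $d$. The bounds of~\cite{jp}, and the inequality by which Morris~\cite{morris16} proved that $\rho_p$ is computable, use all products of a length that grows with the accuracy. Much faster methods exist for positive or dominated matrices~\cite{morris22}. Efficient lower bounds are given in~\cite{opj}. Particle methods~\cite{vanneste} work well on examples, but come without a polynomial worst-case bound.

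Our approach starts from the analysis of SGD by Ma and Ying~\cite{maying}. They observe that the moments of the norm of the iterate do not follow a closed dynamics, whereas the tensor $\EE x_t^{\otimes k}$ does. They study this dynamics on finite sums $\sum_jc_jv_j^{\otimes k}$ of rank-one tensors, which are the moments of finitely supported distributions. Since the steps of SGD are symmetric matrices, they can then reduce stability to an inequality for a single step.

In this paper we carry this analysis to orders for which no moment tensor is available, in order to answer two questions: (1) {\it Can the $p$-radius be approximated in polynomial time when $p$ is not even?} (2) {\it In what sense are the even orders special?} Informally, the answers are as follows.

\medskip
{\it\noindent{\bf (Main result)} Fix a rational $p>0$. For arbitrary rational matrices and probabilities, a randomized algorithm finds $\rho_p$ within relative error $\eps$ in time polynomial in the dimension, the number of matrices, their bit length, and $1/\eps$. If $p$ is an even integer, $1/\eps$ can be replaced by $\log(1/\eps)$. For every other $p$, reaching that precision is \#P-hard.}
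\medskip

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:hard} in Section~\ref{sec:complexity}. They assume no positivity, irreducibility, invertibility or spectral gap.

The algorithm keeps the rank-one decomposition and discards the tensor. For even $k$, the tensor $\sum_jc_jv_j^{\otimes k}$ carries the same information as the function $\sum_jc_j\langle v_j,x\rangle^k$. This function has an analogue of every real order, and one step of the dynamics preserves its form:
\begin{equation}\label{eqn:closed}
\Phi(x)=\sum_jc_j|\langle v_j,x\rangle|^p
\quad\Longrightarrow\quad
\EE\,\Phi(A_\xi x)=\sum_{i,j}\pi_ic_j|\langle A_i^Tv_j,x\rangle|^p,
\end{equation}
where $\pi_i=\PP(\xi=i)$. Each step multiplies the number of terms by $m$, so after each step we replace the sum by a short one. The replacement has small \emph{relative} error at \emph{every} $x$. This uniformity is needed because a direction that is negligible now may dominate later. It is also sufficient, because the map~\eqref{eqn:closed} preserves pointwise inequalities, so the errors only add up over time.

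Short approximations of such sums are known from the theory of subspaces of $L_p$~\cite{blm,sz,cp}. Alternating expansion with compression has been used in approximate counting, for words accepted by an automaton~\cite{acjr} and for total variation distances~\cite{fll}. To our knowledge, these tools have not been applied to~\eqref{eqn:radius}. Doing so also requires showing that the limit is approached in polynomial time, even for reducible or nearly reducible families. Our contributions are:
\begin{enumerate}
\item We follow the absolute moments of any order $p>0$ in polynomial time, and bound the time after which they reveal $\rho_p$. This gives the approximation scheme, and a one-step stability inequality of polynomial size.
\item We show that, unless \#P problems can be solved in polynomial time, the even integers are the only orders at which $\rho_p$ can be computed efficiently to high precision.
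\item We apply the scheme to SGD with any batch size, to R\'enyi entropy rates, and to the affinity dimension.
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $e_1,e_2,\dots$ for coordinate vectors. Logarithms are natural. Throughout,
\[
q=\min(p,1),\qquad K=(8d)^p .
\]
For a real random variable $X$, let $[X]_p=(\EE|X|^p)^{1/p}$. Minkowski's inequality for $p\ge1$, and subadditivity of $|\cdot|^p$ for $p<1$, give
\begin{equation}\label{eqn:triangle}
[X_1+\dots+X_n]_p\le n^{1/q}\max_j\,[X_j]_p .
\end{equation}

\paragraph{Problem settings}
A \emph{system} consists of matrices $A_1,\dots,A_m\in\QQ^{d\times d}$ and positive rational probabilities $\pi_1,\dots,\pi_m$. The order $p>0$ is rational, and $L$ is the total bit length of the system and of $p$. For independent indices $\xi_1,\xi_2,\dots$ with law $\pi$, put
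\[
M_t=A_{\xi_t}\cdots A_{\xi_1},\qquad Z_t=\EE\|M_t\|^p,\qquad \alpha=\max_i\|A_i\|.
\]
Since $Z_{s+t}\le Z_sZ_t$, the limit~\eqref{eqn:radius} exists, and $\rho_p^{pt}\le Z_t\le\alpha^{pt}$ for all $t\geq 1$.

\begin{definition}\label{def:stable}
The system is {\bf $p$-th moment stable} if $\sup_tZ_t<\infty$.
\end{definition}

\begin{remark}
For even $p$ this is equivalent to the tensor stability of~\cite{maying}. For odd $p$ it is stronger, because tensor moments can cancel. If $d=1$ and $A_\xi$ is uniform on $\{1,-2\}$, then $\EE x_t\to0$ while $\rho_1=3/2$.
\end{remark}

Running time is counted in bit operations. We use $\eps\in(0,1]$ for the accuracy and $\zeta\in(0,1/2]$ for the failure probability, and may take both to be powers of two.

\begin{definition}\label{def:efficient}
An algorithm is {\bf efficient} if its running time is at most
\[
(2d)^{Cp}\,\big(L+1/p+1/\eps+\log(1/\zeta)\big)^{C}
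\]
for an absolute constant $C$.
\end{definition}

For fixed $p$ this is polynomial time. The polynomial dependence on $1/p$ will be needed in Section~\ref{sec:app}.

\section{Closed dynamics of absolute moments}\label{sec:closed}

We first define the objects that replace sums of rank-one tensors.

\begin{definition}\label{def:list}
A {\bf list} is a finite family $S=\{(c_j,v_j)\}$ of weights $c_j\in\QQ_{>0}$ and vectors $v_j\in\QQ^d$. Its {\bf moment function} is $\Phi_S(x)=\sum_jc_j|\langle v_j,x\rangle|^p$, and $|S|$ is its number of terms.
\end{definition}

Let $(\cT\Phi)(x)=\sum_i\pi_i\Phi(A_ix)$. By~\eqref{eqn:closed}, we have $\cT\Phi_S=\Phi_{\cT S}$ for the list $\cT S=\{(\pi_ic_j,A_i^Tv_j)\}_{i,j}$. Start from $S_0=\{(1,e_j)\}_{j=1}^d$ and set
\[
\Phi_t(x)=(\cT^t\Phi_{S_0})(x)=\EE\sum_{j=1}^d|(M_tx)_j|^p .
\]
The largest entry of a matrix $M$ has modulus between $\|M\|/d$ and $\|M\|$. Hence $\Phi_t$ determines $Z_t$ up to a factor independent of $t$:
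\begin{equation}\label{eqn:readout}
d^{-p}Z_t\le\sum_{k=1}^d\Phi_t(e_k)\le d^2Z_t .
\end{equation}

The exact list for $\Phi_t$ has $dm^t$ terms. The next proposition shortens it. It is a form of $L_p$ subspace sampling, and we claim no novelty for it. Its proof combines sensitivity sampling~\cite{ls}, the peeling argument of~\cite{vx}, and barycentric spanners~\cite{ak}. We include the proof because we need rational output and bounds that are uniform as $p\to0$. All proofs are in the appendix.

\begin{proposition}\label{prop:compress}
Let $S$ be a list with $N\ge1$ terms and let $\delta,\zeta\in(0,1/2]$. A randomized algorithm selects terms of $S$ and multiplies each selected weight by an integer at most $N$. The resulting list $S'$ satisfies
\[
|S'|\le C\,\frac{Kd^2}{q\delta^2}\,\log^2\frac{2NK}{\delta\zeta}
\]
for an absolute constant $C$. With probability at least $1-\zeta$,
\[
(1-\delta)\Phi_S(x)\le\Phi_{S'}(x)\le(1+\delta)\Phi_S(x)\qquad\text{for all }x\in\RR^d .
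\]
The running time is polynomial in $p+1/p$ and in the bit length of $(S,p,\delta,\zeta)$.
\end{proposition}

Call this procedure $\mathrm{Compress}$, and let it leave the empty list unchanged. Our algorithm is the iteration
\begin{equation}\label{eqn:algorithm}
S_{s+1}=\mathrm{Compress}(\cT S_s),\qquad s=0,1,\dots,t-1 .
\end{equation}

\begin{theorem}\label{thm:finite}
Run~\eqref{eqn:algorithm} with accuracy $\eps/(2t)$ and failure probability $\zeta/t$ in each call. With probability at least $1-\zeta$,
\[
e^{-\eps}\Phi_s(x)\le\Phi_{S_s}(x)\le e^{\eps}\Phi_s(x)\qquad\text{for all }x\in\RR^d\text{ and }0\le s\le t .
\]
The running time is that of Definition~\ref{def:efficient}, multiplied by a polynomial in $t$.
\end{theorem}

The guarantee holds even when the expectation is carried by products of exponentially small probability, which direct simulation would miss.

\section{From finite time to stability}\label{sec:horizon}

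Theorem~\ref{thm:finite} reaches only polynomially many steps, so we must bound the time that $Z_t$ takes to settle to its asymptotic rate. We begin with symmetric matrices. For even $p$, self-adjointness of the moment operator excludes long transients~\cite{maying}. The same conclusion holds at every order.

\begin{theorem}\label{thm:sym}
If all $A_i$ are symmetric, then for all $p>0$ and $t\ge1$,
\[
\rho_p^{pt}\le Z_t\le d^{\max(1,p/2)}\rho_p^{pt}.
\]
In particular, the system is $p$-th moment stable if and only if $\rho_p\le1$.
\end{theorem}

For $p\le2$ the factor $d$ is attained by $A_i=e_ie_i^T$ with equal probabilities, where $Z_t=d^{1-t}$. Without symmetry no constant factor is possible, as a Jordan block shows. The following bound replaces it.

\begin{theorem}\label{thm:horizon}
For any system with $\rho_p>0$ and all integers $k,\tau\ge1$,
\begin{equation}\label{eqn:horizon}
0\le\frac{\log Z_{k\tau}}{pk\tau}-\log\rho_p\le\frac{4\log d}{q\tau}+\frac{d-1}{k}\log\frac{\alpha}{\rho_p}.
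\end{equation}
\end{theorem}

The proof uses a basis adapted to a nearly extremal Lyapunov function, in the spirit of Bochi's inequality for the joint spectral radius~\cite{bochi} and its analogue for the pressure~\cite{morris16}. That basis may be very badly conditioned. Its singular values, however, cancel along every closed walk of indices, so they do not enter~\eqref{eqn:horizon}. The remaining ratio $\alpha/\rho_p$ is controlled by the bit length.

\begin{proposition}\label{prop:gap}
If $M_d=0$ almost surely, then $\rho_p=0$. Otherwise $\rho_p>0$ and $\log(\alpha/\rho_p)\le5L/q$. The two cases can be distinguished in deterministic polynomial time.
\end{proposition}

\section{The complexity of the $p$-radius}\label{sec:complexity}

Combining Sections~\ref{sec:closed} and~\ref{sec:horizon} gives our main theorem.

\begin{theorem}\label{thm:main}
There is an efficient randomized algorithm that, given a system, a rational $p>0$, and $\eps,\zeta$, returns a rational number $\hat\rho$ such that, with probability at least $1-\zeta$,
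\[
e^{-\eps}\rho_p\le\hat\rho\le e^{\eps}\rho_p .
\]
\end{theorem}

The same lists provide a function in which the rate $\rho_p$ is visible after a single step. This is an approximate counterpart, for all orders and all systems, of the one-step criterion of~\cite{maying}.

\begin{theorem}\label{thm:lyapunov}
Suppose $\rho_p>0$. An efficient randomized algorithm returns a list $S$ such that, with probability at least $1-\zeta$, the function $V=\Phi_S$ is positive outside the origin and
\begin{equation}\label{eqn:lyapunov}
\EE\,V(A_\xi x)\le(e^{\eps}\rho_p)^p\,V(x)\qquad\text{for all }x\in\RR^d .
\end{equation}
The list has at most $Kd^2q^{-3}\eps^{-2}$ terms, up to a factor polylogarithmic in $KL/(q\eps\zeta)$.
\end{theorem}

Iterating~\eqref{eqn:lyapunov} shows that no such $V$ can have a factor smaller than $\rho_p^p$. The inequality holds with high probability by construction. We do not claim that it can be verified in polynomial time for a given list.

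\paragraph{Discussion on the tightness of the bounds}
The running time cannot be made polynomial in $p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since $\rho_p$ approximates the joint spectral radius within a factor $(\min_i\pi_i)^{-1/p}$; see~\cite{jp,tb}. It remains to ask whether $1/\eps$ can be replaced by $\log(1/\eps)$. For fixed $p$, consider the \emph{high-precision problem}: given a system and an integer $b$ in unary, find a rational number within $2^{-b}$ of $\rho_p$. For even $p$ this takes polynomial time, because $\rho_p^p$ is the spectral radius of the rational matrix $\sum_i\pi_iA_i^{\otimes p}$~\cite{protasov,zhou}. All other orders are hard.

\begin{theorem}\label{thm:hard}
Fix a rational $p>0$ that is not an even integer. The high-precision problem is \#P-hard under polynomial-time Turing reductions, even for symmetric matrices of norm at most $1$ with equal probabilities.
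\end{theorem}

Such matrices have the form $I-H_i$ with $H_i\succeq0$. So the hardness already occurs for SGD on convex quadratics with a common minimizer. A related result for sums of absolute values is Kiefer's \#P-hardness of the total variation distance between hidden Markov models~\cite{kiefer}.

\section{SGD, entropy rates and self-affine sets}\label{sec:app}

Near a common minimizer of $n$ losses with Hessians $H_1,\dots,H_n$, a step of SGD with learning rate $\eta$ and batch size $B$ is linearized as $I-\frac\eta B\sum_{i\in\mathfrak I}H_i$, where $\mathfrak I$ is a uniformly random subset of size $B$. This system has $\binom nB$ matrices, but they need not be listed.

\begin{corollary}\label{cor:sgd}
Fix a rational $p>0$. Given rational $H_1,\dots,H_n$ and $\eta$, and any $1\le B\le n$, the $p$-radius of linearized SGD can be approximated within relative error $\eps$ in randomized time polynomial in the input length and $1/\eps$.
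\end{corollary}

\paragraph{R\'enyi entropy rates}
The R\'enyi entropy rate of order $p\ne1$ of a process is
\[
h_p=\lim_{t\to\infty}\frac{1}{(1-p)t}\log\sum_{y_1,\dots,y_t}\PP(y_1,\dots,y_t)^p .
\]
For hidden Markov models, tensor powers give a formula at integer orders~\cite{bs}. Theorem~\ref{thm:main} covers the other orders, without a mixing assumption.

\begin{corollary}\label{cor:renyi}
Fix a rational $p>0$ with $p\ne1$. For a finite hidden Markov model with rational parameters and a positive initial distribution, $h_p$ can be approximated within additive error $\eps$ in randomized time polynomial in the input length and $1/\eps$.
\end{corollary}

\paragraph{Affinity dimension}
Let $A_1,\dots,A_m$ be invertible with $\|A_i\|\le a<1$. For a matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, an integer $0\le k<d$, and $s\in[k,k+1]$, put $\varphi^s(A)=\sigma_1\cdots\sigma_k\sigma_{k+1}^{s-k}$. The affinity dimension is
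\[
s^*=\sup\{s\in[0,d]:P(s)\ge0\},\qquad
P(s)=\lim_{t\to\infty}\frac1t\log\sum_{i_1,\dots,i_t}\varphi^s(A_{i_t}\cdots A_{i_1}).
\]
If $a<1/2$, it is the Hausdorff dimension of the attractor of the maps $x\mapsto A_ix+b_i$ for almost all translations $b_i$~\cite{falconer,solomyak}. It is computable, by enumerating exponentially many products~\cite{morris16}, and fast algorithms are known under domination hypotheses~\cite{morrisaff}. A tensor lift turns $P(s)$ into a $p$-radius with $p$ close to zero, which gives a polynomial-time scheme without those hypotheses.

\begin{corollary}\label{cor:affine}
Fix $d$. Given invertible rational matrices $A_i$ and a rational $a<1$ with $\|A_i\|\le a$, the affinity dimension can be approximated within additive error $\eps$ in randomized time polynomial in the input length, $1/\eps$ and $1/(1-a)$.
\end{corollary}

\section{Conclusion}

We have shown that the $p$-radius has a fully polynomial randomized approximation scheme at every fixed order strictly between $0$ and $\infty$. The rank-one form of the moment dynamics is closed at all these orders, and it can be followed with polynomially many terms. What distinguishes the even orders is that high precision is also tractable. Our scheme is randomized, its polynomial has not been optimized, and it does not decide whether $\rho_p$ equals $1$ exactly. Whether a deterministic scheme exists remains open.

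\appendix

\section{Proofs for Section~\ref{sec:closed}}

\subsection{Proof of Proposition~\ref{prop:compress}}
Delete the terms with $v_j=0$, and return the empty list if none remains. Write $\Phi=\Phi_S$. For each $j$, approximate $p^{-1}\log_2c_j$ to constant accuracy and choose an integer power of two $s_j$ with $\theta_j:=c_j/s_j^p\in[1,4^p]$. The vectors $y_j=s_jv_j$ are rational, of polynomial bit length, and the terms of $\Phi$ are
\[
\phi_j(x)=\theta_j|\langle y_j,x\rangle|^p .
\]

\paragraph{Step 1: layers.}
A \emph{spanner} of a finite family of vectors is a linearly independent subfamily such that every member of the family is a combination of it with coefficients in $[-2,2]$. To find one, start from a maximal independent subfamily. While some member has a coefficient of modulus greater than $2$, exchange it with the corresponding basis vector. Each exchange multiplies the Gram determinant by more than $4$. These determinants are positive rationals of polynomial bit length, so there are polynomially many exchanges.

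Let $J_1$ index a spanner of all the $y_j$, let $J_2$ index a spanner of the remaining ones, and so on. This partitions the indices into at most $N$ layers of size at most $d$. If $j\in J_\ell$ and $k\le\ell$, then $y_j$ is a combination of $(y_i)_{i\in J_k}$ with coefficients in $[-2,2]$. Therefore
\[
\phi_j(x)\le4^p(2d)^p\max_{i\in J_k}|\langle y_i,x\rangle|^p\le K\sum_{i\in J_k}\phi_i(x).
\]
Summing over $k=1,\dots,\ell$ gives
\begin{equation}\label{eqn:sensitivity}
\phi_j(x)\le\frac K\ell\,\Phi(x)\qquad\text{for }j\in J_\ell,\ x\in\RR^d .
\end{equation}

\paragraph{Step 2: sampling.}
Define $h$ by $1/h=\lceil(6N^2K^2/\delta)^{1/q}\rceil$. Let $R$ be an integer between $R_0$ and $2R_0$, where
\[
R_0=10K\delta^{-2}\log\frac{4(3/h)^d}{\zeta}=O\Big(\frac{Kd}{q\delta^2}\log\frac{2NK}{\delta\zeta}\Big).
\]
For $j\in J_\ell$, let $u_j$ be the smallest integer power of two that is at least $\min(1,R/\ell)$. Keep term $j$ with probability $u_j$, independently, and give it weight $c_j/u_j$. Note that $1/u_j$ is an integer at most $N$. Let $\Phi'$ be the moment function of the resulting list.

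The expected number of terms kept is at most $\mu=2dR(1+\log N)$. By the Chernoff bound, more than $2\mu$ are kept with probability at most $e^{-\mu/3}\le\zeta/2$. In that event we return the empty list. This proves the size bound.

Fix $x$ with $\Phi(x)>0$. Then $\EE\Phi'(x)=\Phi(x)$. Only terms with $u_j<1$ are random, and for these~\eqref{eqn:sensitivity} gives $\phi_j(x)/u_j\le K\Phi(x)/R$. So the variance of $\Phi'(x)$ is at most $K\Phi(x)^2/R$, and Bernstein's inequality yields
\begin{equation}\label{eqn:bernstein}
\PP\Big(|\Phi'(x)-\Phi(x)|>\frac\delta2\Phi(x)\Big)\le2\exp\Big(-\frac{\delta^2R}{10K}\Big)\le\frac\zeta2\Big(\frac h3\Big)^d .
\end{equation}

\paragraph{Step 3: all directions.}
The vector $z=(\langle y_i,x\rangle)_{i\in J_1}$ ranges over all of $\RR^{J_1}$, and $\langle y_j,x\rangle=\langle\beta_j,z\rangle$ with $\|\beta_j\|_1\le2d$. We may thus regard $\phi_j,\Phi,\Phi'$ as functions of $z$. By homogeneity it suffices to consider $\|z\|_\infty=1$, where $\Phi(z)\ge1$.

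At most $(3/h)^d$ points of this surface have all coordinates in $h\mathbb Z$. By~\eqref{eqn:bernstein}, with probability at least $1-\zeta/2$ the relative error is at most $\delta/2$ at all of them. Every $z$ on the surface has such a point $z'$ with $\|z-z'\|_\infty\le h$. For $r,r'\in[-1,1]$ we have $\big||r|^p-|r'|^p\big|\le(1+p)|r-r'|^q$, and $1+p\le K$. Taking $r=\langle\beta_j,z\rangle/(2d)$ and $r'=\langle\beta_j,z'\rangle/(2d)$ gives $|\phi_j(z)-\phi_j(z')|\le K^2h^q$. Hence each of $\Phi,\Phi'$ changes by at most $N^2K^2h^q\le\delta/6$ between $z$ and $z'$. It follows that
\[
|\Phi'(z)-\Phi(z)|\le\frac\delta2\Phi(z')+\frac\delta3\le\frac\delta2\Phi(z)+\frac\delta2\le\delta\,\Phi(z).
\]
The grid is used only in the analysis, so the algorithm has the stated running time. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}
Let $\delta=\eps/(2t)\le1/2$. Each call uses fresh randomness, so all calls succeed with probability at least $1-\zeta$. In that event
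\[
e^{-2\delta}\,\cT\Phi_{S_s}\le\Phi_{S_{s+1}}\le e^{2\delta}\,\cT\Phi_{S_s}
\]
pointwise. The operator $\cT$ is linear and preserves pointwise inequalities. By induction, $e^{-2s\delta}\Phi_s\le\Phi_{S_s}\le e^{2s\delta}\Phi_s$, which is the claimed accuracy.

For the running time, let $X=CKd^2/(q\delta^2)$ and $Y=2mKt/(\delta\zeta)$. Proposition~\ref{prop:compress} gives $|S_{s+1}|\le X\log^2(Y|S_s|)$ whenever $S_s$ is nonempty. Since $|S_0|=d$, induction bounds all sizes by some $n_*=O(X\log^2(XY))$. Every stored vector is a column of a product of at most $t$ matrices $A_i^T$. Every weight is a product of at most $t$ probabilities $\pi_i$ and at most $t$ integers bounded by $mn_*$. So all numbers have bit length polynomial in $t$, $L$ and $\log n_*$. Since $K\le(2d)^{3p}$, the bound on the running time follows. \qed

\section{Proofs for Section~\ref{sec:horizon}}

\subsection{Proof of Theorem~\ref{thm:sym}}
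Let $\Gamma=d^{\max(1,p/2)}$. We first show that $Z_{2t}\ge Z_t^2/\Gamma$, and may assume $Z_t>0$. Transposition reverses the order of the factors of $M_t$, which preserves its law. So $M_{2t}$ has the law of $M^TM'$, where $M,M'$ are independent copies of $M_t$.

Choose unit vectors $u,v$, as functions of $M$, with $Mv=\|M\|u$, and choose $u',v'$ from $M'$ by the same rule. Then
\[
\|M^TM'\|\ge|v^TM^TM'v'|=\|M\|\,\|M'\|\,|\langle u,u'\rangle| .
\]
Reweight the law of each copy by the density $\|\cdot\|^p/Z_t$, and write $\tilde\EE$ for the new expectation. Then $Z_{2t}\ge Z_t^2\,\tilde\EE|\langle u,u'\rangle|^p$. The vectors $u,u'$ are still independent with the same law, so
\[
\tilde\EE\langle u,u'\rangle^2=\|\tilde\EE\,uu^T\|_F^2\ge\frac{(\tr\tilde\EE\,uu^T)^2}{d}=\frac1d .
\]
For $p\le2$ use $|\langle u,u'\rangle|^p\ge\langle u,u'\rangle^2$, and for $p\ge2$ use Jensen's inequality. In both cases $\tilde\EE|\langle u,u'\rangle|^p\ge1/\Gamma$, as required.

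Iterating gives $Z_{2^jt}/\Gamma\ge(Z_t/\Gamma)^{2^j}$. Taking $2^j$-th roots and letting $j\to\infty$ yields $\rho_p^{pt}\ge Z_t/\Gamma$. The other inequality was noted in Section~\ref{sec:pre}. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}
Only the upper bound needs proof. Fix $r>\rho_p$ and define $\nu(x)\ge0$ by
\[
\nu(x)^p=\sum_{t\ge0}r^{-pt}\,\EE\|M_tx\|^p .
\]
The series converges uniformly on bounded sets. So $\nu$ is continuous, $\nu(cx)=|c|\nu(x)$, and $\nu(x)\ge\|x\|$. Shifting the index of summation gives
\begin{equation}\label{eqn:extremal}
[\nu(M_\tau x)]_p\le r^\tau\nu(x).
\end{equation}

The set $\{\nu\le1\}$ is a compact neighborhood of the origin. Let $W$ maximize $|\det W|$ among matrices whose columns lie in this set. Then $W$ is invertible. Replacing its $i$-th column by $x/\nu(x)$ and using Cramer's rule shows that $|(W^{-1}x)_i|\le\nu(x)$ for all $x$. Together with~\eqref{eqn:extremal}, applied to the columns of $W$, this gives
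\[
[(W^{-1}M_\tau W)_{ij}]_p\le r^\tau\qquad\text{for all }i,j .
\]

Write $W=U\Sigma O$ with $U,O$ orthogonal and $\Sigma=\mathrm{diag}(s_1,\dots,s_d)$ positive. Then
\[
\Sigma^{-1}(U^TM_\tau U)\Sigma=O(W^{-1}M_\tau W)O^T .
\]
Each entry on the right is a combination of the $d^2$ entries of $W^{-1}M_\tau W$ with coefficients in $[-1,1]$. Put $Q_{ij}=[(U^TM_\tau U)_{ij}]_p$ and $\beta=d^{2/q}r^\tau$. By~\eqref{eqn:triangle}, and since $\|M_\tau\|\le\alpha^\tau$,
\begin{equation}\label{eqn:twobounds}
Q_{ij}\le\beta\,\frac{s_i}{s_j},\qquad Q_{ij}\le\alpha^\tau .
\end{equation}

The matrix $U^TM_{k\tau}U$ is a product of $k$ independent copies of $U^TM_\tau U$. Expand all its entries. This gives one term for each of the $d^{k+1}$ walks $(i_0,\dots,i_k)$, and $\|M_{k\tau}\|$ is at most the sum of their moduli. By independence, the value of $[\,\cdot\,]_p$ on a term is $Q_{i_0i_1}\cdots Q_{i_{k-1}i_k}$.

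By erasing loops, the edges of a walk can be split into closed walks and one path with $\ell\le d-1$ edges. On the closed walks use the first bound in~\eqref{eqn:twobounds}, where the ratios $s_i/s_j$ cancel. On the path use the second. Since $\beta\ge\rho_p^\tau$ and $\alpha\ge\rho_p$,
\[
Q_{i_0i_1}\cdots Q_{i_{k-1}i_k}\le\beta^{k-\ell}\alpha^{\tau\ell}\le\beta^k(\alpha/\rho_p)^{\tau(d-1)} .
\]
Another use of~\eqref{eqn:triangle} gives
\[
Z_{k\tau}^{1/p}\le d^{(k+1)/q}\beta^k(\alpha/\rho_p)^{\tau(d-1)}\le d^{4k/q}\,r^{k\tau}(\alpha/\rho_p)^{\tau(d-1)} .
\]
Let $r\downarrow\rho_p$, take logarithms, and divide by $k\tau$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}
The matrix $\EE M_d^TM_d$ is obtained by applying $X\mapsto\sum_i\pi_iA_i^TXA_i$ to the identity $d$ times, which takes polynomial time. It vanishes exactly when $M_d=0$ almost surely, and then $\rho_p=0$.

Suppose it does not vanish. We use Levitzki's theorem: a multiplicative semigroup of nilpotent matrices is strictly upper triangular in a common basis~\cite{rr}. If every nonempty product of the $A_i$ had trace zero, then so would all its powers, and it would be nilpotent. All products of length $d$ would then vanish. Hence some product $X$, of some length $\ell\ge1$, has nonzero trace.

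Let $D\le2^L$ be a common denominator of the entries of the $A_i$. Then $|\tr X|\ge D^{-\ell}$, so the spectral radius of $X$ is at least $(dD)^{-\ell}$. The product $X^j$ alone gives $Z_{j\ell}\ge2^{-Lj\ell}(dD)^{-pj\ell}$. Therefore $\rho_p\ge2^{-L/p}/(dD)$. With $\alpha\le d2^L$ and $d\le L$, we obtain $\log(\alpha/\rho_p)\le5L/q$. \qed

\section{Proofs for Section~\ref{sec:complexity}}

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:gap} we can detect whether $\rho_p=0$, and return $0$ in that case. Otherwise let $t=k\tau$, where $k,\tau$ are integers within a factor two of the lower bounds
\begin{equation}\label{eqn:choice}
\tau\ge\frac{21\log(ed)}{q\eps},\qquad k\ge\frac{15dL}{q\eps}.
\end{equation}
Apply Theorem~\ref{thm:finite} with accuracy $1/2$. Evaluate $\sum_{i=1}^d\Phi_{S_t}(e_i)$ within a factor $e^{1/2}$, and call the result $\hat Y$. This is a sum of nonnegative terms, so it suffices to evaluate each term to that relative accuracy. By~\eqref{eqn:readout}, with probability at least $1-\zeta$,
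\[
\frac1p\,|\log\hat Y-\log Z_t|\le\frac{1+(2+p)\log d}{p}\le\frac{3\log(ed)}{q}.
\]
Theorem~\ref{thm:horizon} and Proposition~\ref{prop:gap} now give
\[
\Big|\frac{\log\hat Y}{pt}-\log\rho_p\Big|\le\frac{7\log(ed)}{q\tau}+\frac{5dL}{qk}\le\frac{2\eps}3 .
\]
Return a rational number within a factor $e^{\eps/3}$ of $\hat Y^{1/(pt)}$. Since $t$ is polynomial in $L$, $1/p$ and $1/\eps$, the algorithm is efficient. \qed

\subsection{Proof of Theorem~\ref{thm:lyapunov}}
We use three randomized procedures, each with failure probability at most $\zeta/3$. First, Theorem~\ref{thm:main} with accuracy $\eps/16$ provides a rational $\lambda$ with
\[
(e^{\eps/4}\rho_p)^p\le\lambda\le(e^{\eps/2}\rho_p)^p .
\]
Choose $t=k\tau$ as in~\eqref{eqn:choice}, with $\eps/4$ in place of $\eps$. Since $(1+p/2)/p\le3/q$, the estimate in the previous proof shows that $d^{1+p/2}Z_t\le\lambda^t$. Consequently
\[
\Phi_t(x)\le dZ_t\|x\|^p\le d^{1+p/2}Z_t\,\Phi_0(x)\le\lambda^t\Phi_0(x).
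\]
The function $V_*=\sum_{s=0}^{t-1}\lambda^{-s}\Phi_s$ therefore satisfies $V_*\ge\Phi_0$ and
\[
\cT V_*=\lambda\,(V_*-\Phi_0+\lambda^{-t}\Phi_t)\le\lambda V_* .
\]

Second, apply Theorem~\ref{thm:finite} with accuracy $q\eps/8$, and concatenate $S_0,\dots,S_{t-1}$ after multiplying the weights of $S_s$ by $\lambda^{-s}$. Third, compress this list with $\delta=q\eps/16$. The result has the stated size, and its moment function satisfies $e^{-q\eps/4}V_*\le V\le e^{q\eps/4}V_*$. Thus $V$ is positive outside the origin, and $\cT V\le e^{q\eps/2}\lambda V\le(e^\eps\rho_p)^pV$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
We reduce from the \#P-hard problem \#\textsc{Partition}: given positive integers $a=(a_1,\dots,a_n)$, find the number $N_0$ of $\sigma\in\{\pm1\}^n$ with $\langle\sigma,a\rangle=0$. Constants in this proof may depend on $p$. For $|s|\le1/2$ define
\[
F(s)=\sum_{\sigma\in\{\pm1\}^n}|s+\langle\sigma,a\rangle|^p=N_0|s|^p+G(s).
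\]

\paragraph{Step 1: recovering $N_0$ from $F$.}
Fix an integer $k>p$. Every term of $G$ has $|s+\langle\sigma,a\rangle|\ge1/2$, so $G$ is smooth and $|G^{(k)}|=O(2^n)$. Since $p$ is not an even integer, $|s|^p$ is not a polynomial on $[-1/2,1/2]$. Hence there are $k+1$ distinct rational nodes in this interval at which its $k$-th divided difference is some $c\ne0$. Otherwise it would agree with a polynomial of degree less than $k$ at all rational points, and so everywhere.

For $0<h\le1$, the divided difference of $s\mapsto F(hs)$ at these nodes equals $cN_0h^p+O(2^nh^k)$. Take $h=2^{-C(n+1)}$ with a sufficiently large integer constant $C$. Dividing by $ch^p$ then gives $N_0$ within $1/4$. It therefore suffices to evaluate $F$ at rational points to polynomially many bits.

\paragraph{Step 2: the systems.}
Fix a rational $s$. The state space is the orthogonal sum $E_0\oplus E_1\oplus\dots\oplus E_n$, where $E_0=\RR$ has unit vector $e$ and $E_j=\RR^2$ for $j\ge1$. For $1\le j\le n$, let $U_j^\pm$ map $E_{j-1}$ to $E_j$ by
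\[
U_1^\pm x=(x,\pm a_1x),\qquad U_j^\pm(x,y)=(x,y\pm a_jx)\quad(j\ge2),
\]
and vanish on the other summands. Let $g=(s,1)\in E_n$. For a small rational $z>0$ and $\theta\in\{0,1\}$, consider the $m=2n+2$ equally likely symmetric matrices
\[
\Pi=ee^T,\qquad z\big(U_j^\pm+(U_j^\pm)^T\big)\quad(1\le j\le n),\qquad\theta z\,gg^T .
\]
Let $\kappa$ be the sum of $\|A\|^p$ over the matrices other than $\Pi$, for $\theta=1$. Then $\kappa=z^pK_0$, where $K_0$ does not depend on $z$ and $\log K_0$ is polynomially bounded. We take $z$ small enough that $\kappa\le1/4$. In particular, all the matrices have norm at most $1$.

\paragraph{Step 3: a renewal equation.}
For a word $w$, write $A_w$ for its product and $|w|$ for its length. Let $\gamma_\ell^\theta$ be the sum of $|e^TA_we|^p$ over words of length $\ell$ that avoid $\Pi$. Then $\gamma_0^\theta=1$ and $\gamma_\ell^\theta\le\kappa^\ell$. On $[0,1]$, the increasing function
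\[
f_\theta(x)=\sum_{\ell\ge0}\gamma_\ell^\theta x^{\ell+1}
\]
satisfies $f_\theta(x)=x+O(\kappa)$, $f_\theta'(x)=1+O(\kappa)$, $f_\theta'\ge1$ and $f_\theta(1)\ge1$. So $f_\theta(x)=1$ has a unique solution $x_\theta\in(0,1]$, and $x_\theta=1-O(\kappa)$.

A word containing $\Pi$ has a unique form $w_0\Pi w_1\Pi\cdots\Pi w_{j+1}$ with $j\geq0$ and all $w_i$ avoiding $\Pi$. The norm of its product is
\[
\|A_{w_0}e\|\cdot\prod_{i=1}^j|e^TA_{w_i}e|\cdot\|A_{w_{j+1}}^Te\| .
\]
Consider the series $\sum_wx^{|w|}\|A_w\|^p$ for $0<x\le1$. Words avoiding $\Pi$ contribute at most $1/(1-\kappa)$. The other words contribute $x\sum_{j\ge0}f_\theta(x)^j$, multiplied by two factors in $[1,1/(1-\kappa)]$ that come from the end pieces. The series thus converges exactly when $x<x_\theta$. Its radius of convergence is $1/(m\rho_p^p)$, so $x_\theta=1/(m\rho_p^p)$ for the system with parameter $\theta$. An oracle for the high-precision problem therefore gives $x_0$ and $x_1$ to polynomially many bits.

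\paragraph{Step 4: recovering $F$.}
The difference $\gamma_\ell^1-\gamma_\ell^0\in[0,\kappa^\ell]$ is the contribution of words containing $zgg^T$. Such a word contributes only if it travels from $E_0$ to $E_n$ and back. So the difference is zero for $\ell\le2n$. At $\ell=2n+1$ the word goes straight out with signs $\sigma$ and straight back with signs $\sigma'$, and
\[
e^TA_we=z^{2n+1}(s+\langle\sigma,a\rangle)(s+\langle\sigma',a\rangle).
\]
Hence $\gamma_{2n+1}^1-\gamma_{2n+1}^0=z^{p(2n+1)}F(s)^2$, and this is at most $\kappa^{2n+1}$.

Since $f_0(x_0)=f_1(x_1)$, we have $f_0(x_0)-f_0(x_1)=(f_1-f_0)(x_1)$. The mean value theorem and $x_1^{2n+2}=1-O(n\kappa)$ give $x_0-x_1=z^{p(2n+1)}F(s)^2+O(n\kappa^{2n+2})$. Equivalently,
\[
F(s)^2=z^{-p(2n+1)}(x_0-x_1)+O\big(nz^pK_0^{2n+2}\big).
\]
For any $b$, a power of two $z$ with $\log(1/z)$ polynomial in $b$ and the input length makes the error at most $4^{-b}/2$. Polynomially many bits of $x_0,x_1$ then determine $F(s)^2$ within $4^{-b}$, and so $F(s)$ within $2^{-b}$. With Step 1, this completes the reduction. \qed

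\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Corollary~\ref{cor:sgd}}
We draw the batch one index at a time. Consider the Markov chain on pairs $(i,b)$, meaning that $i$ indices have been examined and $b$ selected, where $0\le b\le\min(i,B)$ and $B-b\le n-i$. Attach to each transition a linear map on pairs $(x,y)\in\RR^{2d}$ as follows.

From $(i,b)$ with $i<n$, move to $(i+1,b+1)$ with probability $(B-b)/(n-i)$ and apply $(x,y)\mapsto(x,y-\frac\eta BH_{i+1}x)$. Otherwise move to $(i+1,b)$ and apply the identity. From $(n,B)$, return to $(0,0)$ and apply the reset $(x,y)\mapsto(y,y)$. A full round has $n+1$ transitions and selects a uniform batch. It maps $(x,x)$ to $(Ax,Ax)$, where $A$ is the corresponding step of SGD.

Let $N\le(n+1)^2$ be the number of states. For each transition $\omega\to\omega'$ with probability $P>0$ and map $C$, include the matrix $e_{\omega'}e_\omega^T\otimes C$ with probability $P/N$. This defines a system of polynomial size, whose moments and $p$-radius we denote by $\tilde Z_t$ and $\tilde\rho_p$. A product in it vanishes unless its transitions form a path. So $N^t\tilde Z_t$ is the sum, over starting states, of the $p$-th moment of the norm of the product along $t$ steps of the chain.

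Take $t=k(n+1)$, and let $Z_k$ refer to SGD. The starting state $(0,0)$ contributes at least $Z_k$. From any state, the path consists of a piece of length at most $n+1$ ending in a reset, then $k-1$ full rounds, and at most $n$ further transitions. Hence $Z_k\le N^t\tilde Z_t\le C'Z_{k-1}$ with $C'$ independent of $k$. The $p$-radius of SGD is therefore $(N^{1/p}\tilde\rho_p)^{n+1}$. Apply Theorem~\ref{thm:main} with accuracy of order $\eps/(n+1)$. \qed

\subsection{Proof of Corollary~\ref{cor:renyi}}
For each of the $m$ output symbols $y$, let $(A_y)_{ij}$ be the probability of emitting $y$ and moving to state $i$ from state $j$. If $\mu$ is the initial distribution, then $\PP(y_1,\dots,y_t)=\mathbf 1^TA_{y_t}\cdots A_{y_1}\mu$. The matrices are nonnegative and $\mu$ is positive, so this probability is within constant factors of $\|A_{y_t}\cdots A_{y_1}\|$. With equal probabilities $\pi_y=1/m$, we obtain $h_p=(\log m+p\log\rho_p)/(1-p)$. The claim follows from Theorem~\ref{thm:main}. \qed

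\subsection{Proof of Corollary~\ref{cor:affine}}
Let $n=\lceil2/\eps\rceil$, and consider $s=k+j/n$ with integers $0\le k<d$ and $0\le j\le n$. Using exterior and symmetric powers, define
\[
\Psi(A)=\Sym^{n-j}(\wedge^kA)\otimes\Sym^{j}(\wedge^{k+1}A).
\]
The map $\Psi$ is multiplicative. In the induced Euclidean norms, $\|\wedge^kA\|=\sigma_1\cdots\sigma_k$ and $\|\Sym^jX\|=\|X\|^j$. Hence $\varphi^s(A)=\|\Psi(A)\|^{1/n}$, and
\[
P(s)=\log m+\frac1n\log\rho_{1/n}\big(\Psi(A_1),\dots,\Psi(A_m)\big)
\]
with equal probabilities.

The $p$-radius does not depend on the basis. In the monomial basis the matrices $\Psi(A_i)$ are rational, have dimension at most $(n+1)^{2^{d+1}}$, and can be computed in polynomial time for fixed $d$. The algorithm of Theorem~\ref{thm:main} is polynomial in this dimension and in $1/p=n$. So, with high probability, we can estimate $P$ at all $dn+1$ grid points with error less than $(1-a)/n$ in the stated time.

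All singular values of a product of length $t$ are at most $a^t$. Thus $P(s')\le P(s)-(s'-s)(1-a)$ for $s'\ge s$. It follows that the estimate is positive at grid points $s\le s^*-1/n$ and negative at grid points $s\ge s^*+1/n$. Return the largest grid point with a nonnegative estimate, or $0$ if there is none. It lies within $2/n\le\eps$ of $s^*$. \qed

\end{document}
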